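# A Short Proof of the Sample-Complexity Bound for Multi-task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Brunskill and Li [2013] bounded the sample complexity of a sequence of reinforcement-learning tasks drawn from finitely many unknown Markov decision processes. After an initial phase, their cost per task no longer grows with the number of states and actions. We give an elementary proof that uses only textbook tail inequalities: the agent identifies each task, then resumes a single-task learner reserved for that type of task. We also show that the published bound needs one correction. It omits the cost of the initial exploration, and without that term no algorithm can satisfy it for all parameter values. We prove the corrected bound in general, and obtain the published one whenever the initial exploration costs no more than single-task learning, as the original argument supposes.

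## 1 INTRODUCTION

An agent that keeps meeting the same few environments should have to learn each of them only once. Brunskill and Li [2013] made this precise for tasks drawn from a finite set of separated Markov decision processes (MDPs) of bounded diameter. Their algorithm discovers the MDPs in a first phase and recognizes them in a second.

Their proof combines the analysis of $E^3$ [Kearns and Singh, 2002], a vector-valued extension of the noisy-union algorithm [Li et al., 2011], an accounting for delayed samples, and a multi-task version of a generic PAC-MDP theorem [Strehl et al., 2006]. Several of these steps are only sketched. The proof also lets the agent travel between states in about the diameter's worth of steps, although the agent does not know the policies that do so.

The proof given here needs none of those four tools. Identification ends before learning begins, so it reduces to a knockout tournament, and learning reduces to a short argument about R-max. The only delicate step is travel in an unknown MDP, which we prove in full.

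The result differs from Theorem 1 of Brunskill and Li in three ways.

1. **The bound has one more term**, the length of the exploration in phase one. Section 5 shows that the published statement is false without such a term. Our other terms are no larger than the published ones.
2. **The subroutines are different.** We keep the two-phase scheme, but replace $E^3$ and Finite-Model-RL.
3. **The task length is $DSA/\Gamma^2$ up to logarithmic factors.** This is how their Lemma 2 states it, though their theorem displays a single logarithm.

## 2 PRELIMINARIES

The agent faces $T$ tasks of $H$ steps each, with arbitrary start states. Each task is one of $C$ unknown MDPs, which share $S$ states, $A$ actions and a discount factor $\gamma$. Rewards lie in $[0,1]$, values are at most $V_{\max}$, and each state–action pair has at most $N$ possible next states.

Playing a pair $x=(s,a)$ yields a next state $y$ and a reward $r$. We encode this *observation* as $(e_y,r)\in\mathbb R^{S+1}$, where $e_y$ is a unit coordinate vector. Its mean in MDP $M$ is $\theta_M(x)$. All norms are Euclidean.

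Let $V^{\mathbf A_h}$ be the algorithm's expected discounted return in the current MDP from step $h$, given the history. Step $h$ is a *mistake* if $V^*(s_h)-V^{\mathbf A_h}>\epsilon$, and the *sample complexity* is a high-probability bound on the number of mistakes [Kakade, 2003]. It will not matter whether the return is cut off at the end of the task. Policies are deterministic, as in the original paper; a randomized algorithm draws its random bits in advance, and its value is conditioned on them.

We use the usual normalization $V_{\max}\ge\max\{1,\epsilon\}$ and write

$$K=\frac{V_{\max}}{\epsilon(1-\gamma)}\ge 1,\qquad \zeta_s=NSAK^2 .$$

Thus $\tilde O(K\zeta_s)$ is the standard single-task bound.

## 3 MULTI-TASK RL BY IDENTIFYING FIRST

The agent keeps a *library* of at most $\bar C$ entries. An entry consists of a coarse model $\hat\theta$, a set of routes, and a single-task learner. The gap $\Gamma$, the diameter $D$ and the integers $L,m,m',W$ are specified in Section 4.

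---

**Algorithm 1** Multi-task RL

For each task $t=1,\dots,T$:

1. If $t\le T_1$, *survey* the task to obtain $\hat\theta$ and routes. Select an entry whose model is within $\Gamma/2$ of $\hat\theta$ at every pair. If there is none, create one from this survey and select it.
2. If $t>T_1$, select an entry by a *tournament*.
3. Resume the selected entry's learner for the rest of the task.

---

If an instruction cannot be carried out, for instance because the library is full, the agent acts arbitrarily until the task ends.

### 3.1 PHASE ONE

The survey uses a *navigator* (Section 3.3), which learns as it travels. One call to the navigator, from the current state to a target, is a *leg*. Fix any home state $o$.

---

**Algorithm 2** One attempt at a survey

1. Clear the navigator's memory.
2. For each pair $(s,a)$, repeat $m$ times: navigate to $s$ and play $a$. Let $\hat\theta(s,a)$ be the mean of these $m$ observations.
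3. Navigate to $o$. For each state $s$, perform *blocks* of $m$ round trips $o\to s\to o$ until some block takes at most $48Dm$ steps. Accept that block, and save the memory with which each of its legs began.

---

An attempt is abandoned if the navigator gives up or has used $W$ steps. A survey makes up to $L$ attempts and stops at the first that finishes.

To *replay* the direction $s\to o$ or $o\to s$, choose one of its $m$ saved memories uniformly, and run the navigator from a copy of it for at most $96D$ steps. The *route* from $s$ to $g$ replays $s\to o$ and, if that arrives, replays $o\to g$.

### 3.2 PHASE TWO

The tournament starts with all entries. While two remain, it takes any two and finds the pair $(s,a)$ at which their models are farthest apart. It collects $m$ fresh observations there and eliminates the entry farther from their mean.

Observations are collected in *trials*. A trial picks an entry uniformly from the whole library, follows that entry's route to $s$, and then plays $a$. The observation is kept if the route arrived.

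### 3.3 THE NAVIGATOR AND THE LEARNER

For each pair, the navigator's memory holds two lists of next states, a *batch* and a *buffer*. Both start empty. A *height function* $v$ maps states to $\{0,1,\dots,3D\}$. A pair $(s,a)$ with batch $y_1,\dots,y_n$ *descends* for $v$ if

$$\sum_{j=1}^n\bigl(v(s)-v(y_j)\bigr)\ \ge\ n-4DL. \tag{1}$$

Call $v$ *feasible* for a target $g$ if every state other than $g$ has a descending action.

Inequality (1) survives lowering $v$ at states other than $s$; we call this *monotonicity*. It implies that the minimum of two feasible functions is feasible. So there is a least feasible function whenever there is any.

---

**Algorithm 3** Navigate to $g$

While the current state $s$ is not $g$:

1. Let $v$ be the least feasible height function. If there is none, give up.
2. Play the first action $a$ that descends at $s$, and append the next state to the buffer of $(s,a)$.
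3. Let $n$ be the size of this pair's batch. With probability $1/\max\{1,16n\}$, *renew* the pair: replace its batch by its buffer, and empty the buffer.

---

Each entry's learner is R-max [Brafman and Tennenholtz, 2002], and uses only observations from its own steps. A pair is *known* once the learner has played it $m'$ times. Its empirical reward $\hat r$ and transition law $\hat P$ are then frozen. The learner acts greedily, with fixed tie-breaking, for the solution of

$$Q(x)=\begin{cases}\min\{V_{\max},\ \hat r(x)+\gamma\hat PV(x)\}&x\text{ known},\\ V_{\max}&\text{otherwise},\end{cases}\qquad V(s)=\max_aQ(s,a).$$

## 4 ANALYSIS

We work under the five assumptions of Brunskill and Li.

1. Tasks are i.i.d., and each of the $C$ MDPs has probability at least $p_{\min}$.
2. A bound $\bar C\ge C$ is known.
3. For a known $\Gamma$, any two of the MDPs satisfy $\|\theta_M(x)-\theta_{M'}(x)\|>\Gamma$ at some pair $x$.
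4. For a known $D$, in each MDP, some policy leads from any given state to any other in at most $D$ expected steps.
5. Tasks have length $H\ge 2LW$, a threshold of order $\tilde O(DSA/\Gamma^2)$.

We take $D$ to be a positive integer and $\Gamma\le1$, which affects only constants since distances are at most $\sqrt3$. The parameters are

$$m=\lceil(24L/\Gamma)^2\rceil,\qquad W=480DSAm,\qquad m'=\lceil288NK^2L\rceil,$$

where $L$ is the least positive integer with $2^L\ge4T\bar CW^4/\delta$. Hence $L=O\bigl(\log\frac{DSAT\bar C}{\Gamma\delta}\bigr)$.

**Theorem 1** *Let $T\ge T_1\ge p_{\min}^{-1}\ln(2\bar C/\delta)$. With probability at least $1-\delta$, the number of mistakes made by Algorithm 1 is*

$$\tilde O\left(T_1\frac{DSA}{\Gamma^2}+(T-T_1)\frac{DC^2}{\Gamma^2}+K(\bar C\zeta_s+T)\right). \tag{2}$$

In the same notation, the published bound is

$$\tilde O\left(K\left[(T_1+\bar C)\zeta_s+(T-T_1)\left(NK^2\bar C+\frac{DC^2}{\Gamma^2}\right)\right]\right). \tag{3}$$

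Every term of (2) except the first is always dominated by (3). The first is dominated when $DSA/\Gamma^2=\tilde O(K\zeta_s)$, that is, when coarse exploration costs no more than single-task learning. Section 3.3 of the original paper takes this for granted. The first term is also dominated, for every $D$, once $T-T_1\ge T_1SA/(KC^2)$.

We treat the navigator first, and then the three lines of Algorithm 1. Lemmas 1 and 2 concern a navigator that starts with empty memory in a fixed MDP. Its legs, and the time at which it stops, may depend on the past. We may suppose that the $j$-th buffer of pair $x$ is filled from a sequence $Y^{x,j}$ of i.i.d. next states, with all these sequences drawn independently in advance. Put $\lambda=1/(4D)$.

**Lemma 1** *The navigator gives up within $W$ steps with probability at most $1/4$.*

Proof. Fix $g$. Let $\eta(s)\le D$ be the least expected time to reach $g$ from $s$, and let $w=1+\eta/D\in[1,2]$. At $s\ne g$, an optimal action satisfies

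$$\mathbb E\,w(y)=w(s)-1/D\le e^{-2\lambda}w(s).$$

By Markov's inequality, $n$ independent next states of this action satisfy $\prod_j\bigl(w(y_j)/w(s)\bigr)\le e^{L-2\lambda n}$, except with probability $e^{-L}$. Equivalently,

$$\sum_j\bigl(4D\ln w(s)-4D\ln w(y_j)\bigr)\ge 2n-4DL .$$

Rounding loses less than one per term, so (1) holds for the height function $v=\lfloor4D\ln w\rfloor$. A union bound over $g$, $s$, the index of the batch and its size gives failure probability at most $S^2W^2e^{-L}\le1/4$. □

The next lemma shows that descending on the batches means descending in the MDP. The obstacle is that $v$ is fitted to those same batches. Random renewal lets us charge all errors to the moments when batches are discarded, and a discarded batch plays no part in later height functions.

**Lemma 2** *If the navigator begins $k$ legs and takes $\tau\le W$ steps in total, then $\mathbb E\tau\le12D(\mathbb Ek+SAm)$.*

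Proof. For a height function $v$ and a pair $x=(s,a)$, define

$$\rho(v,x)=\ln\mathbb E_{y\sim P(\cdot|x)}\,e^{\lambda(v(s)-v(y))},\qquad d(v,x)=\max\{0,\lambda-\rho(v,x)\}.$$

We call $d$ the *deficit*. It is at most $1$, since $\rho\ge-3/4$. Let $q$ be the number of renewals. At the $i$-th renewal, let $n_i$ be the size of the discarded batch and $d_i$ the deficit of the step just taken.

*Progress.* The function $U=e^{-\lambda v}$ lies in $[1/3,1]$. With $v$ held fixed, its expected increase in one step is

$$U(s)(e^\rho-1)\ge U(s)(\lambda-d)\ge\lambda/3-d .$$

The function $v$ changes only at a renewal or a new leg, so the actual increases telescope to at most $k+q$. Each step ends in a renewal with conditional probability $1/\max\{1,16n\}$. The expected total deficit therefore equals $\mathbb E\sum_{i\le q}\max\{1,16n_i\}d_i$. Thus

$$\frac{\mathbb E\tau}{12D}\le\mathbb Ek+2\,\mathbb Eq+16\,\mathbb E\sum_{i\le q}n_id_i. \tag{4}$$

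*Renewals.* The coins of one pair determine its successive batch sizes: $b_1=1$, and $b_{j+1}$ is geometric with parameter $p=1/(16b_j)$. No value has probability above $p$, so

$$\mathbb E\bigl[b_{j+1}^{-1/2}\mid b_j\bigr]\le p\sum_{i\le1/p}i^{-1/2}\le2\sqrt p=\tfrac12b_j^{-1/2}.$$

A $j$-th renewal requires $b_j\le W$, which has probability at most $\min\{1,2^{1-j}\sqrt W\}$. Summing over $j$ and over pairs gives $\mathbb Eq\le SA(\frac12\log_2W+3)\le SAL$.

*Deficits.* For fixed $v$ and $x$, and a batch of $n$ independent next states,

$$\mathbb E\bigl[\mathbf 1\{x\text{ descends for }v\}\,e^{n\,d(v,x)}\bigr]\le e^L. \tag{5}$$

This is trivial if $d=0$. Otherwise, Markov's inequality applied to $\exp\bigl(\lambda\sum_j(v(s)-v(y_j))\bigr)$ bounds the probability of (1) by $e^{L-nd}$.

The *record* of a renewal consists of its pair $x=(s,a)$, the size of the new batch, the target $g$, and the height $u=v(s)$ used at that step. There are at most $SA\cdot W\cdot S(3D+1)\le e^L$ possible records.

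The function $v$ used at that step is the least height function that equals $u$ at $s$ and has a descending action at every state outside $\{s,g\}$. Indeed, this least function $v'$ exists by monotonicity, and $v'\le v$. Monotonicity also shows that $x$ descends for $v'$. So $v'$ is feasible, and $v'=v$. In particular, $v$ can be recovered from the record without looking at the batch of $x$.

Now fix a list of $\ell$ records. It specifies which prefixes of which sequences $Y^{x,j}$ form the batches before each renewal. Define $v_i$ from those prefixes and the $i$-th record by the rule just given, taking $v_i=0$ if no such function exists. Let $X_i$ be the random variable in (5) for $v_i$ and the $i$-th discarded batch.

The sequence that supplies this batch is used by none of $v_i,X_{i+1},\dots,X_\ell$. We can therefore integrate these sequences out in the order $i=1,\dots,\ell$, and (5) gives $\mathbb E\prod_iX_i\le e^{\ell L}$. (An empty batch has $X_i=1$.)

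When the fixed list is the run's actual list of records, $\prod_iX_i=\exp\sum_in_id_i$. Summing over all lists,

$$\mathbb E\exp\sum_{i\le q}(n_id_i-3L)\le\sum_{\ell\ge0}e^{\ell L}e^{\ell L}e^{-3\ell L}\le2 .$$

By Jensen's inequality, $\mathbb E\sum_in_id_i\le3L\,\mathbb Eq+1$. The right side of (4) is thus at most $\mathbb Ek+66SAL^2\le\mathbb Ek+SAm$. □

Call a survey *good* if it finishes, its model is within $\Gamma/8$ of the truth at every pair, and each of its routes arrives with probability at least $1/16$ in the surveyed MDP.

**Lemma 3** *A survey takes at most $2LW$ steps, and is good with probability at least $1-W^22^{-L}$.*

Proof. An attempt takes at most $W+SAm\le2W$ steps. A rejected block has $2m$ legs and more than $48Dm$ steps, and each state has at most one other block. Hence

$$k\le SAm+1+2Sm+\frac{\tau}{24D}\le4SAm+\frac{\tau}{24D}.$$

Lemma 2 now gives $\mathbb E\tau\le120DSAm=W/4$. By Markov's inequality and Lemma 1, an attempt is abandoned with probability at most $1/2$. So all $L$ attempts fail with probability at most $2^{-L}$.

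By Lemma 6 in the appendix, each of the at most $LSA$ estimates has error above $3\sqrt{L/m}$ with probability at most $2^{-L}$, and $3\sqrt{L/m}\le\Gamma/8$.

Finally, fix a block and a direction. Let $I_i$ indicate that its $i$-th leg arrives within $96D$ steps. Let $p_i$ be the probability that a replay from that leg's initial memory arrives. Set both to zero if the leg never begins. The conditional mean of $I_i$ is at most $p_i$, so the Azuma–Hoeffding inequality gives $\sum_ip_i\ge\sum_iI_i-m/4$, except with probability $e^{-m/8}\le2^{-L}$.

An accepted block has $\sum_iI_i\ge m/2$. A replay therefore arrives with probability at least $1/4$, and a route with probability at least $1/16$. There are at most $LW$ choices of block and direction, and $1+LSA+LW\le W^2$. □

**Lemma 4** *Suppose the library has exactly one entry per MDP, each from a good survey. With probability at least $1-C2^{-L}$, a tournament uses $O(DC^2m)$ steps and never eliminates the correct entry.*

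Proof. Any two models differ by more than $3\Gamma/4$ at the pair used to compare them. By Lemma 6, except with probability $2^{-L}$, the fresh mean is within $\Gamma/8$ of the truth. If the correct entry takes part, the mean is then within $\Gamma/4$ of it and more than $\Gamma/2$ from its opponent. There are $C-1$ comparisons.

A trial takes at most $193D$ steps, and yields an observation with conditional probability at least $1/(16C)$. By Chernoff's bound, $32C^2m$ trials yield $Cm$ observations, except with probability $e^{-Cm/4}\le2^{-L}$. If the task ends first, the tournament only uses fewer steps. □

Put $\alpha=\epsilon(1-\gamma)/4$. A learner is *accurate* in the current MDP, with mean rewards $r$ and transitions $P$, if

$$|\hat r(x)+\gamma\hat Pf(x)-r(x)-\gamma Pf(x)|\le\alpha \tag{6}$$

for every known pair $x$ and every $f$ with values in $[0,V_{\max}]$.

**Lemma 5** *Let $B=\lceil4K(\bar CSAm'+T)\rceil$. With probability at least $1-2^{-L}$, accurate learners make at most $LB$ mistakes in total.*

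Proof. Call a step an *interruption* if a learner plays an unknown pair or the step is the last of a task. Every run has at most $\bar CSAm'+T$ interruptions. For a learner's step $h$, let $\sigma_h\ge0$ be the time until the next one, and write $\mathbb E_h$ for expectation given the history and the current MDP.

Suppose the learner is accurate. Any pair with $Q^*(x)>Q(x)$ is known and has $Q(x)<V_{\max}$, so (6) gives $Q^*(x)-Q(x)\le\alpha+\gamma\max(Q^*-Q)$. Hence $V^*\le V+\epsilon/4$.

Until the next interruption, $V$ does not change, and each pair played satisfies $V(s)\le r(x)+\gamma PV(x)+\alpha$. Unrolling this inequality gives

$$V(s_h)\le V^{\mathbf A_h}+\epsilon/4+V_{\max}\,\mathbb E_h\gamma^{\sigma_h}.$$

A mistake therefore forces $\mathbb E_h\gamma^{\sigma_h}>\epsilon/(2V_{\max})$. Call any learner's step with this property *risky*.

On every run, $\sum_h\gamma^{\sigma_h}\le(\bar CSAm'+T)/(1-\gamma)$, because each interruption contributes at most one geometric series. So from any stopping time onward, the conditional expected number of risky steps is at most $B/2$. Applying Markov's inequality at risky steps number $1,B+1,2B+1,\dots$ shows that more than $LB$ occur with probability at most $2^{-L}$. □

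It remains to add the three costs.

Proof. (of Theorem 1) Phase one misses some MDP with probability at most $Ce^{-p_{\min}T_1}\le\delta/2$. Suppose it misses none and all surveys are good. Two surveys of the same MDP then differ by at most $\Gamma/4$ everywhere, while surveys of different MDPs differ by more than $3\Gamma/4$ somewhere. So phase one selects entries correctly and creates exactly one per MDP. Outside the failure events of Lemma 4, phase two also selects correctly.

Each learner thus sees only its own MDP. For each MDP and pair, apply Lemma 6 to the first $m'$ observations made there in line 3 of Algorithm 1. Since $\hat P-P$ is supported on at most $N$ states, the Cauchy–Schwarz inequality bounds the left side of (6) by

$$3\sqrt{L/m'}\,\sqrt{1+NV_{\max}^2}\le\alpha .$$

So all learners are accurate. The failure probabilities, including that of Lemma 5, total at most

$$\delta/2+(TW^2+TC+CSA+1)2^{-L}\le\delta .$$

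Counting every step of every survey and tournament as a mistake gives at most

$$2LW\,T_1+O(DC^2m)(T-T_1)+LB$$

mistakes, which is (2). □

## 5 A COUNTEREXAMPLE

We now show that the first term of (2) cannot be deleted, whatever algorithm is used.

Let $n$ be large. There are three states $s_0,s_1,s_2$ and actions $0,1,\dots,n^2$. One nonzero action $j$ is the *key*. Each task is $M_1$ or $M_2$ with equal probability, and starts at $s_0$.

At $s_0$ every action pays $0$. In $M_1$ it leads to $s_1$. In $M_2$ it leads to $s_1$ with probability $1/n$, and otherwise to $s_2$. At $s_1$ and $s_2$, action $0$ pays $1/2$, the other actions pay $0$, and the state stays the same, with two exceptions:

- With probability $1/n$, the key causes a jump to a uniformly random state.
- In $M_2$, the key pays $1$ at $s_1$.

Take $T=n$, $H=n^4$, $\gamma=1/2$, $\epsilon=1/4$ and any fixed $\delta\le1/3$. The assumptions hold with $\bar C=2$, $\Gamma=1/2$, $V_{\max}=2$ and $D=6n$; the diameter bound comes from always playing the key. The prescribed $T_1$ is a constant, so (3) is $\tilde O(n^2)$, whereas (2) is $\tilde O(n^3)$.

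**Proposition 1** *For every algorithm there is a key for which it makes at least $J=\lfloor n^3/100\rfloor$ mistakes with probability greater than $1/3$.*

Proof. A possible jump changes an action's value by at most $\gamma V_{\max}/n=1/n$. So at $s_1$ or $s_2$, an action that pays less than the best available reward has $Q^*\le V^*-1/2+1/n<V^*-\epsilon$. Playing it is a mistake.

Choose the key uniformly. Draw in advance the task types, their first transitions, and one jump coin per step. Call a task *stray* if it is $M_2$ and first moves to $s_1$. Some task is stray with probability $1-(1-\frac1{2n})^n>0.39$.

Consider the *blank run*, which uses the same randomness with both exceptions removed. A *probe* is a nonzero action at $s_1$ or $s_2$. A probe is *revealing* if it uses the key and either its jump coin succeeds or its task is stray. The real and blank runs agree until the first revealing probe.

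The blank run is determined by the algorithm's random bits and the first transitions. Given these, the key is still uniform, and each task is stray with probability at most $1/n$. Each probe is therefore revealing with probability at most $2/n^3$. So with probability at least $0.39-0.02>1/3$, there is a stray task and none of the first $J$ probes is revealing.

On this event there are two cases. If the blank run has at least $J$ probes, the first $J$ occur in the real run, pay $0$, and are mistakes. Otherwise the two runs coincide. The key is then never played at $s_1$ in the stray task, which contributes $H-1\ge J$ mistakes. Averaging over the key completes the proof. □

## 6 RELATED WORK

The two-phase scheme, the choice of $T_1$ and the clustering threshold are due to Brunskill and Li [2013]. Their later paper [Brunskill and Li, 2015] allows adversarial task sequences and still uses Finite-Model-RL. It explores with the method of Guo and Brunskill [2015], whose guarantee requires on the order of $ND^2$ samples per pair. Tarbouriech et al. [2021] collect $m$ samples per pair by optimistic navigation in $\tilde O(DSAm+D^{3/2}S^2A)$ steps. Neither guarantee fits within tasks of length $\tilde O(DSA/\Gamma^2)$ in general.

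The closest algorithm to ours is that of Nguyen and Mehta [2023], who identify each task and then run one learner per cluster on separate data. They study episodic regret, and their main analysis assumes bounded hitting times under all policies. Pairwise elimination at distinguishing pairs appears in Chen et al. [2022] and Mutti and Tamar [2024], where the candidate MDPs are known exactly.

Several proof devices are borrowed. Fixing one state's value to remove the dependence on its samples comes from Agarwal et al. [2020]. Discarding old batches and taking a union bound over update schedules comes from Zhang et al. [2024], where the layers of a finite-horizon MDP supply the independence. Here the order of the random renewals supplies it; we have not seen this step elsewhere. Replaying a random saved memory is an online-to-batch conversion [Cesa-Bianchi et al., 2004]. Lemma 5 is the explore-or-exploit argument of Kearns and Singh [2002] and Kakade [2003], finished by the iteration familiar from Khas'minskii's lemma.

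## 7 CONCLUSIONS

The sample complexity of multi-task learning is bounded by three separate costs: surveying the early tasks, identifying the later ones, and learning each MDP once. Bounding them separately gives an elementary proof of the theorem of Brunskill and Li, with a necessary correction for the first cost.

Our counterexample matches that cost when $T_1$ and $\Gamma$ are constants. We have not determined its best dependence on these two parameters. We also make no claim about negative transfer within a single task, which the original paper discusses outside its theorem.

## A CONCENTRATION INEQUALITIES

We use three standard bounds; see McDiarmid [1989]. Let $I_1,\dots,I_n$ be indicators with conditional means $\mu_i$ given the past.

- *Azuma–Hoeffding:* $\Pr\bigl(\sum_i(I_i-\mu_i)\ge t\bigr)\le e^{-2t^2/n}$.
- *Chernoff:* if every $\mu_i\ge p$, then $\Pr\bigl(\sum_iI_i\le np/2\bigr)\le e^{-np/8}$.
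- *Bounded differences:* if a function $F$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\Pr(F\ge\mathbb EF+t)\le e^{-2t^2/(nc^2)}$.

**Lemma 6** *The mean $\bar z$ of $n$ independent observations of a pair, with expectation $\theta$, satisfies $\|\bar z-\theta\|\le3\sqrt{L/n}$ with probability at least $1-e^{-L}$.*

Proof. Observations have squared norm at most $2$, so $\mathbb E\|\bar z-\theta\|\le\sqrt{2/n}$. Apply bounded differences with $c=\sqrt3/n$ and $t=\sqrt{3L/(2n)}$, and use $\sqrt2+\sqrt{3/2}<3$. □

The algorithm always decides whether to keep an observation before seeing it. Each sample of prescribed size from a given MDP may therefore be regarded as drawn in advance, so Lemma 6 applies to it.
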